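\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem*{kquestion}{Key Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\M{\mathcal{M}}
\def\bg{\boldsymbol{\gamma}}
\def\bt{\boldsymbol{\theta}}
\def\bp{\boldsymbol{\pi}}
\def\bu{\boldsymbol{u}}
\def\be{\boldsymbol{e}}
\def\one{\boldsymbol{1}}
\def\Hi{H_{\mathrm{int}}}
\def\Ci{C_{\mathrm{int}}}
\def\Dm{D_{\min}}
\newcommand\norm[1]{\lVert#1\rVert}

\begin{document}

\title{A Short Convergence Proof of Fractional Nash Q-Learning for
Age-Minimal Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When mobile devices compete for edge servers to keep their information fresh,
each of them minimizes a ratio of two expected costs. Fractional Nash
Q-learning (FNQL), due to Jin, Tang, Pan, Zhang, and Wang, treats this game by
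updating one Dinkelbach coefficient per device. Their main theorem states that
the updates converge locally, at a linear rate, to a Nash equilibrium (NE).
Its proof combines the implicit function theorem, a bound on the inverse of a
block matrix, and the convergence theory of inexact Newton methods. We give a
direct proof that uses none of these. It expands two exact identities to first
order and multiplies the two resulting bounds. The assumptions are needed at
one point only. We also correct an algebraic slip in the stated convergence
condition, where $1/K$ should read $\mu/K$, as the original derivation shows.
The condition as printed is insufficient, and the corrected threshold is sharp.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}
Real-time applications of mobile edge computing (MEC) depend on fresh
computational results. The \emph{Age of Information (AoI)} \cite{kaul}
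measures this freshness, and its time average is a ratio: accumulated age
divided by elapsed time. Devices that share edge servers therefore play a game
with fractional objectives.

Jin \emph{et al.} \cite{jin} designed FNQL for this game by extending
Dinkelbach's method \cite{dinkelbach} to multi-agent reinforcement learning
(RL). An inner loop finds an NE of a game in which each ratio is replaced by a
weighted difference. An outer loop then resets each weight to the ratio just
achieved. Their main result \cite[Theorem 2]{jin} is the local linear
convergence of the outer loop when the devices interact weakly. They obtain it
by viewing the update as an approximation of Newton's method, although the
update itself is only a division. This suggests the following question.

\begin{kquestion}
Can the convergence of the outer loop be read directly from the equations that
define one of its steps?
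\end{kquestion}

\subsection{Challenges}
A direct proof has to settle two points.

\textit{How far does the equilibrium move with the coefficients?}
The equilibrium is defined implicitly, and a change by one device spreads to
the others. The proof in \cite[Appendix E]{jin} differentiates the equilibrium
by the implicit function theorem. It then bounds the block row sums of an
inverse Jacobian in a separate lemma.

\textit{How does this movement affect the next coefficients?}
The same proof forms a second Jacobian, compares it with a diagonal
approximation, and estimates the Newton residual. Convergence then comes from
the theorem of Dembo, Eisenstat, and Steihaug \cite{dembo}.

\subsection{Solution Approaches and Contributions}
We fix the weighted cost of each device at the \emph{limiting} coefficient.
At the equilibrium returned by the inner loop, the gradient of this function
in the device's own parameters is proportional to the current error. Its value
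is proportional to the next error. One function thus answers both questions.
This yields two results.

\begin{itemize}
\item We prove the convergence theorem from two inequalities
(Theorem~\ref{T1}). The entire proof is Appendix~\ref{A:proof}. It has no
lemmas, and uses only the definition of the derivative and the vanishing of a
gradient at a minimum.

\item We show that the threshold in the theorem cannot be raised
(Proposition~\ref{P1}). In particular, the correction to the condition printed
in \cite{jin} is necessary. The convergence proof does not depend on this
result.
\end{itemize}

\section{Literature Review}

\textbf{RL with Fractional Objectives:}
Dinkelbach \cite{dinkelbach} reduced the optimization of one ratio to a
sequence of subtractive problems. Jin \emph{et al.} \cite{jinaaai} combined
this reduction with inexact Q-learning for a single agent. That separate
result reappears as \cite[Theorem 1]{jin} and is not our subject. The
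multi-agent algorithm, its assumptions, and the constant $\rho$ below all come
from \cite{jin}, which also uses the fact that an agent's own gradient drops
out at equilibrium. \emph{The inexact Newton argument of \cite{jin} is the only
earlier proof of the multi-agent theorem known to us.}

\textbf{Games with Fractional Objectives:}
Stupia \emph{et al.} \cite{stupia} computed best responses in
energy-efficiency games by Dinkelbach's method and studied the equilibria
through quasi-variational inequalities. Abdelraouf \emph{et al.}
\cite{abdelraouf} analyzed congestion games with one coefficient shared by all
agents, using a potential function. The last step of our proof is Dinkelbach's
sign argument, which also gives their Corollary 1. \emph{These works analyze
iterations different from that of FNQL.}

\textbf{Diagonal Dominance and Local Convergence:}
Examining the largest block of a vector is the classical way to exploit
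diagonal dominance, as in Feingold and Varga \cite{feingold} and Varah
\cite{varah}. Norris \emph{et al.} \cite{norris} used diagonal dominance to
bound comparative statics. Deducing local convergence from a first-order
estimate at a fixed point is the idea behind Ostrowski's theorem
\cite[Sec.~10.1]{ortega}. \emph{We borrow these elementary ideas. Our
contribution is a way of writing the FNQL step to which they apply at once.}

\section{System Model}

We recall the part of the model of \cite{jin} that the theorem concerns.

\subsection{Age of Information}
Let $\M=\{1,\dots,M\}$ be the set of devices, or agents. Suppose that a task
of device $m$ has latency $Y_m$, that the device then waits for a time $Z_m$,
and that its next task has latency $Y'_m$. The accumulated age and the
duration of this cycle are the stage costs
\begin{equation}\label{costs}
\begin{aligned}
c_{N,m}&=\tfrac12(Y_m+Z_m+Y'_m)^2-\tfrac12(Y'_m)^2,\\
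c_{D,m}&=Y_m+Z_m .
\end{aligned}
\end{equation}
As in \cite{jin}, the convergence analysis does not use this particular form
of the costs.

\subsection{Game Formulation}
The devices play a Markov game $G$ with discount factor $\delta\in(0,1)$ and a
given initial distribution. For a policy profile $\bp$, let $N_m(\bp)$ and
$D_m(\bp)>0$ be the expected discounted sums of $c_{N,m}$ and $c_{D,m}$. A
profile is an NE of $G$ if no device $m$ can lower $N_m/D_m$ by changing only
its own policy.\footnote{This is the ratio that the outer loop of \cite{jin}
evaluates. For a fixed initial state, as in \cite[Algorithm 2]{jin}, it equals
the discounted AoI of \cite[Sec.~III-D]{jin}. That paper also writes
objectives with a separate ratio for each initial state. One coefficient per
device cannot in general optimize those; see Appendix~\ref{A:conv}.}

\section{Fractional Multi-Agent RL Framework}

This section describes the algorithm, states the convergence theorem, and
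examines its condition.

\subsection{Fractional Sub-Game}
For coefficients $\bg\in\mathbb{R}^M$, the sub-game $G_{\bg}$ gives device $m$
the cost
\begin{equation}
F_m(\bp,\gamma_m)=N_m(\bp)-\gamma_mD_m(\bp).
\end{equation}
The policy of device $m$ is described by a parameter $\bt_m$ in an open subset
of a Euclidean space. We identify $\bt=(\bt_m)_{m\in\M}$ with the profile it
describes, and write $\nabla_k$ for the gradient in $\bt_k$. As in \cite{jin},
$N_m$ and $D_m$ are twice differentiable in $\bt$.

\subsection{Fractional Nash Q-Learning Algorithm}
Given $\bg$, the inner loop returns an NE $\bt(\bg)$ of $G_{\bg}$. The outer
loop performs the update
\begin{equation}\label{update}
\gamma_{m,i+1}=\frac{N_m(\bt(\bg_i))}{D_m(\bt(\bg_i))},\qquad m\in\M .
\end{equation}
The inexact Newton step of \cite{jin} is a rewriting of \eqref{update}.

The theorem concerns a given root $\bg^*$ of the outer loop. That is, with
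$\bt^*=\bt(\bg^*)$,
\begin{equation}\label{root}
F_m(\bt^*,\gamma_m^*)=0,\qquad m\in\M .
\end{equation}
The statement in \cite{jin} presupposes that $\bt(\cdot)$ is a differentiable
branch of equilibria, since its Newton step contains the derivative of this
map. We require only that $\bt(\cdot)$ be defined near $\bg^*$ and
\emph{continuous at $\bg^*$}. This cannot be omitted, because the inner loop
could otherwise jump to a distant equilibrium (Appendix~\ref{A:conv}).

\subsection{Convergence Analysis of Outer Loop}
Throughout, $\norm{\cdot}$ is the maximum norm on column vectors and the
induced norm on matrices, including matrices with one row. At
$(\bt^*,\bg^*)$, let the row $g_{mk}$ be the derivative of $F_m$ in $\bt_k$,
and let the matrix $H_{mk}$ be the derivative of $\nabla_mF_m$ in $\bt_k$.

The next three assumptions are those of \cite{jin}. They are imposed there on
a neighborhood of $\bg^*$, and here only at $(\bt^*,\bg^*)$. The first makes
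each device's own problem nondegenerate.

\begin{assumption}[Local Hessian Block]\label{as1}
Each $H_{mm}$ is invertible, with $\norm{H_{mm}^{-1}}\le1/\mu$.
\end{assumption}

The second controls the denominators.

\begin{assumption}[Denominator]\label{as2}
For every $m$, $D_m(\bt^*)\ge\Dm>0$ and $\norm{\nabla_mD_m(\bt^*)}\le C_D$.
\end{assumption}

The third limits the coupling between devices.

\begin{assumption}[Interaction]\label{as3}
For $k\ne m$, $\norm{g_{mk}}\le\Ci$ and $\norm{H_{mk}}\le\Hi$. For each $m$,
at most $K$ indices $k\ne m$ have $g_{mk}\ne0$, and at most $K$ have
$H_{mk}\ne0$.
\end{assumption}

\begin{theorem}[Linear Convergence of the Outer Loop]\label{T1}
Suppose that Assumptions \ref{as1}--\ref{as3} hold, that $K\Hi<\mu$, and that
\begin{equation}\label{rho}
\rho\triangleq\frac{KC_D\Ci}{\Dm(\mu-K\Hi)}<1 .
\end{equation}
For every $\eta\in(\rho,1)$ there is an $r>0$ such that, whenever
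$\norm{\bg_0-\bg^*}\le r$, the iterates \eqref{update} satisfy
\begin{equation}\label{rate}
\norm{\bg_{i+1}-\bg^*}\le\eta\,\norm{\bg_i-\bg^*},\qquad i\ge0 .
\end{equation}
Moreover, $\norm{\bt(\bg_i)-\bt^*}=O(\eta^i)$, and $\bt^*$ is an NE of $G$.
\end{theorem}

Appendix~\ref{A:proof} contains the proof, which also explains the constant.
To first order, an error in the coefficients moves the equilibrium by at most
$C_D/(\mu-K\Hi)$ times its size. A movement of the equilibrium changes the
next coefficients by at most $K\Ci/\Dm$ times its size. The product of these
two factors is $\rho$.

\subsection{Sharpness of the Convergence Condition}
Condition \eqref{rho} is the one that the proof in \cite[Appendix E]{jin}
derives. With $\kappa=K\Hi/\mu$, that proof bounds the relative Newton
residual by
\[
\frac{KC_D\Ci}{\mu\Dm(1-\kappa)}
=\frac{C_D\Ci}{\Dm(\mu/K-\Hi)}=\rho .
\]
Its last simplification loses the factor $\mu$, so that
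\cite[Theorem 2]{jin} is printed with the condition
\begin{equation}\label{printed}
\frac{C_D\Ci}{\Dm(1/K-\Hi)}<1 .
\end{equation}
If $\mu\ge1$ and the denominator in \eqref{printed} is positive, then
\eqref{printed} implies \eqref{rho}, and Theorem~\ref{T1} gives the printed
statement. In general \eqref{rho} is the right condition, by the following
result.

\begin{proposition}[Sharpness]\label{P1}
Let $K\ge1$ be an integer, and let $\mu,\Hi,\Ci,C_D,\Dm$ be any positive
numbers with $K\Hi<\mu$ and $\rho>1$. There is a game with costs of the form
\eqref{costs} and a smooth map $\bt(\cdot)$ for which Assumptions
\ref{as1}--\ref{as3} hold throughout a neighborhood of $\bg^*$, while some
iterates started arbitrarily close to $\bg^*$ leave a fixed neighborhood
of it.
\end{proposition}

The construction is in Appendix~\ref{A:sharp}. It prescribes the latencies
directly, rather than through a queueing model. For example, take $K=\Dm=1$,
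$\mu=0.1$, $\Hi=0.05$, and $C_D=\Ci=0.5$. Then $K\Hi/\mu=1/2$ and the left
side of \eqref{printed} is $5/19$, but $\rho=5$. Hence \eqref{printed} does
not guarantee local linear convergence. Leaving aside the boundary $\rho=1$,
Theorem~\ref{T1} covers every choice of positive constants for which the
printed statement is true.

\section{Conclusion}
We proved the local linear convergence of the FNQL outer loop by expanding one
function per device, together with its gradient, at the equilibrium. The
argument needs the assumptions at that point alone, and it reaches the sharp
threshold. A natural next question is which conditions on an MEC system give
convergence from every initial point.

\appendices

\section{Proof of Theorem \ref{T1}}\label{A:proof}

Let $f_m=N_m-\gamma_m^*D_m$. Consider one step $\bg\mapsto\bg^+$, and put
$\bt=\bt(\bg)$ and
\[
\bu=\bt-\bt^*,\qquad \be=\bg-\bg^*,\qquad \be^+=\bg^+-\bg^* .
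\]
Since $\bt_m$ is a best response,
$\nabla_mN_m(\bt)=\gamma_m\nabla_mD_m(\bt)$. By \eqref{update},
$N_m(\bt)=\gamma_m^+D_m(\bt)$. In terms of $f_m$, these identities read
\[
\nabla_mf_m(\bt)=e_m\nabla_mD_m(\bt),\qquad f_m(\bt)=e_m^+D_m(\bt).
\]
Both left sides vanish at $\bt^*$, the first by taking $\be=0$ and the second
by \eqref{root}. In particular, $g_{mm}=0$. Let $\be\to0$, so that $\bu\to0$.
Expanding the left sides at $\bt^*$ gives
\begin{align}
\textstyle\sum_{k}H_{mk}\bu_k+o(\norm{\bu})
&=e_m\nabla_mD_m(\bt),\label{exp1}\\
\textstyle\sum_{k\ne m}g_{mk}\bu_k+o(\norm{\bu})
&=e_m^+D_m(\bt).\label{exp2}
\end{align}
In \eqref{exp1}, choose $m$ with $\norm{\bu_m}=\norm{\bu}$. The term $k=m$ has
norm at least $\mu\norm{\bu}$, and the other terms of the sum total at most
$K\Hi\norm{\bu}$. In \eqref{exp2}, choose $m$ with $|e_m^+|=\norm{\be^+}$. The
sum there is at most $K\Ci\norm{\bu}$ in absolute value. By
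Assumption~\ref{as2} and the continuity of $D_m$ and $\nabla_mD_m$,
\begin{align}
(\mu-K\Hi-o(1))\,\norm{\bu}&\le(C_D+o(1))\,\norm{\be},\label{ineq1}\\
(\Dm-o(1))\,\norm{\be^+}&\le(K\Ci+o(1))\,\norm{\bu}.\label{ineq2}
\end{align}
Hence $\norm{\be^+}\le(\rho+o(1))\norm{\be}$, and so
$\norm{\be^+}\le\eta\norm{\be}$ on some ball $\norm{\be}\le r$. The update
maps this ball into itself, which proves \eqref{rate}. Then \eqref{ineq1}
gives $\norm{\bt(\bg_i)-\bt^*}=O(\eta^i)$.

Finally, let $\bp$ arise from $\bt^*$ by a deviation of device $m$. As $\bt^*$
is an NE of $G_{\bg^*}$, we have $f_m(\bp)\ge f_m(\bt^*)=0$. Dividing by
$D_m(\bp)>0$ gives
\[
\frac{N_m(\bp)}{D_m(\bp)}\ge\gamma_m^*=\frac{N_m(\bt^*)}{D_m(\bt^*)} .
\]
Thus $\bt^*$ is an NE of $G$. \qed

\section{Proof of Proposition \ref{P1}}\label{A:sharp}

We use a game with one state and $M=K+1$ devices. Discounting multiplies
$N_m$, $D_m$, and the five positive constants by $1/(1-\delta)$. This leaves
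$\rho$ unchanged, so we may omit the factor. Since $\rho>1$, we can choose
$a>\mu$, $d>\Dm$, $b\in(0,C_D)$, $c\in(0,\Ci)$, and $h\in(0,\Hi)$ with
\[
\lambda\triangleq\frac{Kbc}{d(a-Kh)}>1 .
\]
Device $m$ picks an action $\theta_m\in(-\epsilon,\epsilon)$. With
$S_m=\sum_{k\ne m}\theta_k$, define
\begin{align*}
q_m&=\frac1d\Big[cS_m+\frac a2\theta_m^2
      -\Big(h+\frac{bc}{d}\Big)\theta_mS_m\Big],\\
Z_m&=\tfrac12(d+3b\theta_m),\\
Y_m&=Y'_m=\tfrac12(d-b\theta_m)+\tfrac23q_m .
\end{align*}
The waiting times and latencies are positive for small $\epsilon$. By
\eqref{costs}, $D_m=d+b\theta_m+\frac23q_m$ and
$N_m=\frac12(3Y_m+Z_m)D_m=(d+q_m)D_m$. Take $\bg^*=d\one$ and $\bt^*=0$. Then
$f_m=q_mD_m$ is a polynomial, with
\[
f_m=cS_m+\frac a2\theta_m^2-h\theta_mS_m+\frac{2c^2}{3d^2}S_m^2
    +O(\norm{\bt}^3).
\]
At $\bt^*$ we therefore have $f_m=\nabla_mf_m=0$, $D_m=d$, $\nabla_mD_m=b$,
and $H_{mm}=a$. For $k\ne m$ we have $H_{mk}=-h$ and $g_{mk}=c$.

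The five bounds in the assumptions hold strictly at this point. For small
$\epsilon$ and all $\bg$ near $\bg^*$, they thus hold on the whole action
space, and $F_m$ is convex in $\theta_m$. The matrix $(H_{mk})$ has the
positive eigenvalues $a-Kh$ and $a+h$. By the implicit function theorem, the
equations $\nabla_mF_m=0$ have a locally unique smooth solution $\bt(\bg)$
with $\bt(\bg^*)=0$. By convexity, it is an NE of $G_{\bg}$.

Let $\bg=(d+s)\one$ with $s$ small. Symmetry and uniqueness give
$\bt(\bg)=t\one$ and $\bg^+=(d+s^+)\one$ for some $t$ and $s^+$. The
expansions \eqref{exp1} and \eqref{exp2}, which do not use $\rho<1$, become
\begin{align*}
(a-Kh+o(1))\,t&=(b+o(1))\,s,\\
(Kc+o(1))\,t&=(d+o(1))\,s^+ .
\end{align*}
Hence $s^+=(\lambda+o(1))s$. There is thus an $r>0$ such that
$|s^+|\ge\frac{1+\lambda}{2}|s|$ for $|s|\le r$. Every such iteration with
$0<|s|\le r$ eventually leaves the ball of radius $r$ around $\bg^*$. \qed

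\section{Conventions in the Statement}\label{A:conv}

We made explicit three conventions on which the proof in \cite{jin} also
relies. The examples below, which have general stage costs, show that the
theorem fails without them.

\textit{Choice of equilibrium.}
Take two devices with $\theta_m\in(-2,2)$, $D_m=1$, and
$N_m=3+(\theta_m^2-1)^2+\theta_{3-m}$. Both $(1,1)$ and $(-1,-1)$ are
equilibria of every sub-game, and both satisfy the assumptions with $\rho=0$.
Suppose the inner loop returns $(1,1)$ at $\bg^*=(4,4)$ and $(-1,-1)$
elsewhere. Then every $\bg_0\ne\bg^*$ moves to $(2,2)$ and stays there.

\textit{Norm of the cross derivative.}
Take two devices with $\bt_m\in\mathbb{R}^8$ near $0$, and let
\begin{align*}
D_m&=1+\tfrac12\one^\top\bt_m,\\
N_m&=D_m+\tfrac12\bt_m^\top\bt_m+\tfrac12\one^\top\bt_{3-m}.
\end{align*}
With $\bg^*=(1,1)$, we get $\bt_m(\bg)=\frac12e_m\one$ and
$e_m^+=2e_{3-m}+O(\norm{\be}^2)$. The induced norm of $g_{mk}$ gives the
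correct value $\rho=2$. Its largest entry would give $1/4$.

\textit{Initial distribution.}
Take one device and two absorbing states that are equally likely initially.
Let $(c_N,c_D)$ equal $(2+2\theta+\theta^2,\,2+\theta)$ in the first state,
where $\theta\in(-1,1)$, and $(6,2)$ in the second. Then $N-2D$ is a positive
multiple of $\theta^2$, so Theorem~\ref{T1} applies with $\gamma^*=2$,
$\theta^*=0$, and $\rho=0$. The ratio in the first state has derivative $1/2$
at $\theta^*$. Thus $\theta^*$ minimizes $N/D$, but it minimizes neither that
ratio nor the mean of the two statewise ratios.

\end{document}
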